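# Clip Twice, Then Mix: Minimax Population Correction and the Finite-Sample Cost of Subpopulation Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When group proportions differ between training and deployment, pooling the data causes bias and importance weighting inflates variance. Asiaee and Aryan (2026) bound this tradeoff for two groups and derive a shrinkage rule from their bound. We determine the best guarantee that any learner can achieve, up to absolute constants, for any number of groups, sample sizes, target mixture, gradient divergence and condition number. For convex Lipschitz losses with a strongly convex regularizer, we prove that: (i) the worst-case excess risk of every fixed weighting has an explicit form; (ii) the minimax excess risk is a *product* of two values of one bias-variance profile, and a mixture of two clipped importance weightings attains it; (iii) adapting to unknown divergence and smoothness costs one logarithmic factor, which cannot be removed in general. With two groups, the rate has an intermediate regime equal to the geometric mean of the errors of pooling and importance weighting. There the earlier shrinkage rule can be suboptimal by the square root of the condition number.

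## 1 Introduction

A model is often trained on one mixture of demographic groups and deployed on another. Reweighting the training loss restores the intended objective, but can leave the fit resting on a few minority examples.

Suppose a screening model is fitted to a million records, one percent of which come from a group that will make up half of its users. Suppose also that both groups have the same optimal parameter. Pooling seems harmless, since it locates that parameter accurately. However, the minority risk may be far more curved than the majority risk. A parameter error that barely registers in training can then be expensive in deployment.

This leads to the question we study:

> *What is the smallest target excess risk that any learner can guarantee under subpopulation shift, and does some choice of group weights attain it?*

Our starting point is the main theorem of Asiaee and Aryan (2026). For two groups, target proportion $\pi$ and training weight $\lambda$, their bound on the excess risk of weighted empirical risk minimization (ERM) is

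$$
\frac{\beta}{\mu}\left[\frac{G^2}{2\mu}(\lambda-\pi)^2+\frac{2L^2}{\mu}\left(\frac{\lambda^2}{n_1}+\frac{(1-\lambda)^2}{n_0}\right)\right]. \tag{1}
$$

Here $L,\beta,\mu$ are the Lipschitz, smoothness and strong convexity constants, and $G$ is the distance between the group gradients at the target optimum.

**Why this matters for choosing a baseline.** The prefactor $\beta/\mu$ does not depend on $\lambda$, so it plays no part when (1) is minimized. The correct prefactor does depend on $\lambda$. Accounting for it changes both the optimal weights and the attainable rate.

**Contributions.**

1. **Sharp bound for every weighting** (Theorem 4.5). We keep the bracket in (1), with its constants, and replace the prefactor by a smaller one that depends on the weights. After one explicit truncation, the bound is tight for every weight vector and any number of groups.
2. **Minimax rate and optimal weights** (Theorem 4.7). With $\kappa=\beta/\mu$, the minimax risk lies between $1/216$ and $8$ times
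$$
\frac{\omega(G)\,\omega\big(G+\kappa\,\omega(G)\big)}{\mu},\qquad \omega(t)=\min_\lambda\Big\{\tfrac t2\|\lambda-\pi\|_1+L\big(\textstyle\sum_g\lambda_g^2/n_g\big)^{1/2}\Big\}.
$$
For two groups, a closed-form weight attains it for all $\beta$ at once (Corollary 4.8).
3. **Adaptation** (Theorem 6.1). A procedure that knows neither $G$ nor $\beta$ loses only the logarithm of the second moment of the importance weights. A matching lower bound holds for two groups.
4. **Polynomial separations** (Section 7). The earlier shrinkage rule, all interpolations between the training and target mixtures, and all singly clipped weights can each miss the minimax rate by an unbounded factor.

Proofs not completed in the text are in Appendix A.

**Distinction from earlier weight-optimization results.** Asiaee and Aryan (2026) minimize an upper bound, and Holstege et al. (2025) minimize a large-sample approximation. Our optimality statement compares against all learners, holds at every sample size, and hides no dependence on $\kappa$, the dimension or the number of groups.

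## 2 Related Work

**Shrinking and clipping importance weights.** Tempered and truncated weights go back to Shimodaira (2000) and Ionides (2008). Ma et al. (2023) show that truncation is near-optimal for kernel regression under covariate shift. Holstege et al. (2025) obtain an interpolation between training and target proportions in a linear model. Asiaee and Aryan (2026) derive the same form for convex losses and propose it for many groups as well.

**Linear functionals.** When $\beta=0$, our problem is essentially the estimation of a weighted average of means. The profile $\omega$ is then a modulus of continuity in the sense of Donoho (1994), and the rate $\omega(G)^2$ is what that theory predicts. Related results cover stratified experiments (de Chaisemartin, 2021) and off-policy evaluation (Ma et al., 2021). We borrow the duality argument from this tradition. The second factor in our rate comes from curvature and does not arise there.

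**Collaborative learning.** Chen et al. (2021) use stability to compare pooled and local training in federated learning. Even et al. (2022) analyze weighted gradient averaging. Their strongly convex upper and lower bounds match at condition number one. Their noise and similarity assumptions differ from ours, so we do not settle their conjecture about larger condition numbers.

**From mixture risk to target risk.** Hanneke and Kpotufe (2019) compare excess risks across distributions through transfer exponents. Chen and Feng (2026) compute the exact conversion from mixture to target excess hinge risk, and obtain minimax rates on a tilted-boundary class. Lemma 4.4 plays the corresponding role for strongly convex objectives. Rates faster than either sample gives alone also occur in nonparametric regression under covariate shift (Zhou and Yang, 2025; Zamolodtchikov, 2026).

**Stability.** Lemma 4.3 is a weighted form of the argument of Bousquet and Elisseeff (2002). Its second-moment part follows ideas of Feldman and Vondrák (2018) and Bousquet et al. (2020).

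**Adaptation.** The cost of unknown bias in parameter estimation is studied by Armstrong et al. (2025) and Chakraborty and Maity (2026). Our procedure uses the method of Lepski (1990), together with validation penalties proportional to distance from a reference model, as in Lawrence et al. (2025). Our lower bound for adaptation uses the constrained-risk argument of Brown and Low (1996).

## 3 Problem Setup

### 3.1 Groups and Target Objective

There are $K$ groups. A labelled example $z$ from group $g$ has law $P_g$.

**Assumption 3.1 (Subpopulation shift).** The target law is $\sum_g\pi_gP_g$ for a known probability vector $\pi$. The training set consists of independent examples, $n_g\ge1$ of them from $P_g$.

Write $n=\sum_gn_g$ and $\hat\pi_g=n_g/n$. For a parameter $\theta\in\Theta$, loss $\ell$, regularizer $r$ and probability vector $\lambda$, let

$$
R_g(\theta)=\mathbb E_{P_g}\ell(\theta;z),\qquad F_\lambda=\sum_g\lambda_gR_g+r .
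$$

Let $\theta^*$ minimize $F_\pi$. The *target excess risk* is $\mathcal E(\theta)=F_\pi(\theta)-F_\pi(\theta^*)$.

**Remark 3.2 (The regularizer must be included).** Bound (1) is stated for the unregularized risk, although the proof of its bias term concerns $F_\pi$. The unregularized statement is false. Take $\Theta=[-1,1]$, $r=\theta^2/2$ and $\ell=1/2-x\theta$, with $x=0$ in group 0 and $x=1/2$ in group 1. Weighted ERM returns $\lambda/2$ and $\theta^*=\pi/2$. At every sample size, the unregularized risk difference is $\pi(\pi-\lambda)/4$, which is linear in $\pi-\lambda$. We therefore read (1) as a bound on $\mathbb E\,\mathcal E$, with its smoothness constant referring to $\ell+r$.

### 3.2 Weighted ERM

Give each example $i$ in group $g$ the weight $w_i=\lambda_g/n_g$. Let $\hat\theta_\lambda$ minimize $\hat F_\lambda=\sum_iw_i\ell(\cdot;z_i)+r$. Define

$$
\tau(\lambda)=\tfrac12\|\lambda-\pi\|_1,\qquad V(\lambda)=\sum_g\frac{\lambda_g^2}{n_g}=\sum_iw_i^2,\qquad \psi_t(\lambda)=t\,\tau(\lambda)+L\sqrt{V(\lambda)} .
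$$

The function $\psi_t$ is convex. For a set $S$ of groups, write $\lambda(S)=\sum_{g\in S}\lambda_g$.

## 4 Theory: Minimax Population Correction

We first control the error under the training mixture, then convert it to the target, and finally optimize the weights.

**Assumption 4.1 (Regularity).** The set $\Theta\subseteq\mathbb R^d$ is closed and convex. On $\Theta$, each $\ell(\cdot;z)$ is convex and differentiable, with a $\beta$-Lipschitz gradient of norm at most $L$, and each $R_g$ is finite. The regularizer is continuous and $\mu$-strongly convex. Here $L,\mu>0$ and $\kappa:=\beta/\mu\ge0$.

**Assumption 4.2 (Gradient divergence).** The vectors $v_g=\nabla R_g(\theta^*)$ satisfy $\max_{g,h}\|v_g-v_h\|\le G$. Without loss of generality, $G\le2L$.

Fix $(n_g),\pi,L,\mu,\beta,G$. Over problems satisfying these assumptions, define the worst-case risk of a weighting and the minimax risk:

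$$
\mathfrak W(\lambda)=\sup_{\Theta,\ell,r}\ \sup_{(P_g)}\mathbb E\,\mathcal E(\hat\theta_\lambda),\qquad
\mathfrak M=\sup_{\Theta,\ell,r}\ \inf_{\hat\theta}\ \sup_{(P_g)}\mathbb E\,\mathcal E(\hat\theta).
$$

The infimum is over all learners, including randomized ones.

### 4.1 Error Under the Training Mixture

Put $v_\lambda=\sum_g\lambda_gv_g$ and

$$
D_g(\theta)=R_g(\theta)-R_g(\theta^*)-\langle v_g,\theta-\theta^*\rangle,\qquad
D_r(\theta)=r(\theta)-r(\theta^*)+\langle v_\pi,\theta-\theta^*\rangle .
$$

By optimality, $-v_\pi$ is a subgradient of $r$ at $\theta^*$, relative to $\Theta$. Hence

$$
D_r\ge\tfrac\mu2\|\theta-\theta^*\|^2,\qquad 0\le D_g\le\tfrac\beta2\|\theta-\theta^*\|^2\le\kappa D_r. \tag{2}
$$

Let $Q_\lambda=D_r+\sum_g\lambda_gD_g\ge0$. Then $Q_\pi=\mathcal E$, and

$$
F_\lambda(\theta)-F_\lambda(\theta^*)=Q_\lambda(\theta)+\langle v_\lambda-v_\pi,\theta-\theta^*\rangle,\qquad \|v_\lambda-v_\pi\|\le G\tau(\lambda). \tag{3}
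$$

The last inequality holds because $\lambda-\pi$ is $\tau(\lambda)$ times a difference of two probability vectors.

**Lemma 4.3 (Mixture error).** Let $\psi=\psi_G(\lambda)$. Then

$$
\mathbb E\,Q_\lambda(\hat\theta_\lambda)\le B(\lambda):=\frac{G^2\tau(\lambda)^2}{2\mu}+\frac{2L^2V(\lambda)}{\mu}\le\frac{2\psi^2}{\mu}.
$$

Moreover, $\mathbb E\|\hat\theta_\lambda-\theta^*\|^2\le\psi^2/\mu^2$ and $(\mathbb E\,Q_\lambda(\hat\theta_\lambda)^2)^{1/2}\le7\psi^2/\mu$.

*Proof sketch.* Deleting example $i$ moves the solution by at most $Lw_i/\mu$. Strong convexity absorbs the linear term in (3). See Appendix A.1.

### 4.2 Conversion to the Target Depends on the Weights

For $k\ge0$, define

$$
\Gamma_k(\lambda)=\max_{S}\frac{1+k\,\pi(S)}{1+k\,\lambda(S)},\qquad\text{so that}\qquad
1\le\Gamma_k(\lambda)\le\min\Big\{1+k\tau(\lambda),\ \max_{g:\pi_g>0}\frac{\pi_g}{\lambda_g}\Big\}. \tag{4}
$$

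**Lemma 4.4 (Conversion).** If $x\ge0$ and $0\le d_g\le kx$ for all $g$, then

$$
x+\sum_g\pi_gd_g\le\Gamma_k(\lambda)\Big(x+\sum_g\lambda_gd_g\Big).
$$

In particular, $\mathcal E\le\Gamma_\kappa(\lambda)\,Q_\lambda$ on $\Theta$.

*Proof.* Both sides are affine in $(d_g)$. At the vertices of $[0,kx]^K$, the inequality follows from the definition of $\Gamma_k$. The last claim follows from (2). ∎

**Theorem 4.5 (Risk of every weighting).** Under Assumptions 3.1, 4.1 and 4.2, every $\lambda$ satisfies

$$
\mathfrak W(\lambda)\le\Gamma_\kappa(\lambda)\left[\frac{G^2}{2\mu}\tau(\lambda)^2+\frac{2L^2}{\mu}V(\lambda)\right]. \tag{5}
$$

Furthermore, with $\psi=\psi_G(\lambda)$ and $\kappa'=\min\{\kappa,L/\psi\}$,

$$
2^{-13}\,\Gamma_{\kappa'}(\lambda)\frac{\psi^2}{\mu}\ \le\ \mathfrak W(\lambda)\ \le\ 4\,\Gamma_{\kappa'}(\lambda)\frac{\psi^2}{\mu}. \tag{6}
$$

*Proof.* Lemmas 4.3 and 4.4 give (5). Appendix A.2 proves (6). ∎

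To compare with (1), suppose $\ell+r$ is $\bar\beta$-smooth. Then (2) holds with $\beta=\bar\beta-\mu$, so the prefactor in (5) is at most $1+(\bar\beta/\mu-1)\tau(\lambda)\le\bar\beta/\mu$. Thus (5) implies (1). If $\lambda_g\ge\pi_g/2$ for all $g$, the prefactor is at most 2, whatever the condition number.

### 4.3 Main Theorem: The Minimax Rate

Let $\omega(t)=\min_\lambda\psi_t(\lambda)$, and let $\lambda^{[t]}$ be a minimizer. As a minimum of nondecreasing affine functions, $\omega$ is concave and nondecreasing. It satisfies

$$
L/\sqrt n=\omega(0)\le\omega(t)\le L\sqrt{V(\pi)},\qquad \omega(ct)\le c\,\omega(t)\ \text{ for }c\ge1. \tag{7}
$$

Call $\lambda$ *clipped* if there is an interval $[\underline w,\overline w]$ such that each $\lambda_g/n_g$ is the projection of $\pi_g/n_g$ onto it.

**Lemma 4.6 (Clipping and duality).** Every $\lambda^{[t]}$ is clipped. For every $t\ge0$, there is also $u\in[0,\infty)^K$ with

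$$
\sum_gn_gu_g^2\le L^2,\qquad \max_g u_g-\min_g u_g\le t,\qquad \langle\pi,u\rangle=\omega(t).
$$

The proof is in Appendix A.3.

**Theorem 4.7 (Minimax population correction).** Set

$$
\omega_1=\omega(G),\qquad H=G+\kappa\omega_1,\qquad \omega_2=\omega(H),\qquad \Phi=\frac{\omega_1\omega_2}{\mu},
$$

and

$$
\lambda^\star=(1-\alpha)\lambda^{[G]}+\alpha\lambda^{[H]},\qquad \alpha=\omega_1/\omega_2 .
$$

Under Assumptions 3.1, 4.1 and 4.2, for all $K,(n_g),\pi,L,\mu,\beta,G$,

$$
\boxed{\ \frac{\Phi}{216}\ \le\ \mathfrak M\ \le\ \mathfrak W(\lambda^\star)\ \le\ 8\,\Phi\ }
$$

The lower bound already holds in dimension one with a ridge regularizer.

*Proof of the upper bound.* By convexity and $\psi_G\le\psi_H$,

$$
\psi_G(\lambda^\star)\le(1-\alpha)\omega_1+\alpha\omega_2=(2-\alpha)\omega_1 .
$$

Since $H\tau(\lambda^{[H]})\le\omega_2$, we have $\kappa\tau(\lambda^{[H]})\le1/\alpha$. Also $\lambda^{[H]}\le\lambda^\star/\alpha$ in each coordinate. Every set $S$ therefore satisfies

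$$
1+\kappa\pi(S)\le1+\kappa\lambda^{[H]}(S)+\frac1\alpha\le1+\frac{1+\kappa\lambda^\star(S)}{\alpha},
$$

so $\Gamma_\kappa(\lambda^\star)\le1+1/\alpha$. Now (5) gives $\mathfrak W(\lambda^\star)\le2(1+\alpha)(2-\alpha)^2\Phi$. This coefficient decreases on $[0,1]$ and equals 8 at zero. ∎

*Proof sketch of the lower bound.* Apply Lemma 4.6 twice. One dual vector shifts $\theta^*$ by order $\omega_1/\mu$. The other assigns curvature to the groups so that this shift is costly but remains hard to detect. See Appendix A.4.

The product can be read as distance times slope. The optimum can be located to within $\omega_1/\mu$. On a ball of that radius, group gradients can differ by order $H$, and $\omega(H)$ is the accuracy with which the target gradient can then be estimated.

### 4.4 Two Groups: Three Regimes and a Square-Root Rule

For groups 0 and 1, identify each probability vector with its group-1 coordinate. Let $\eta=|\pi-\hat\pi|>0$ and $\bar n=n_0n_1/n$. The gradient errors of pooling and of importance weighting are measured by

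$$
a=\frac L{\sqrt n}+\eta G,\qquad b=\frac L{\sqrt n}+\frac{\eta L}{\sqrt{\bar n}} .
$$

**Corollary 4.8 (Square-root rule).** Let

$$
\Phi_2=\frac{\min\{(1+\kappa\eta)a^2,\ ab,\ b^2\}}{\mu},\qquad
\lambda^\dagger=\hat\pi+s(\pi-\hat\pi),\qquad
s=\min\Big\{1,\ \frac{\sqrt{\hat\pi(1-\hat\pi)}}{\eta}+\frac{G\sqrt{\bar n}}{L}\Big\}.
$$

Then $\Phi_2/611\le\mathfrak M\le\mathfrak W(\lambda^\dagger)\le8\Phi_2$ for every $\beta$.

The proof is in Appendix A.5.

**Remark 4.9 (Comparison of the rules).** Minimizing (1) gives $s=\bar nG^2/(\bar nG^2+4L^2)$. This is quadratic in small $G$ and selects pooling at $G=0$. Our $s$ is linear in small $G$ and stays positive at $G=0$. For a rare group with $\pi=1/2$ and $G=0$, it gives $\lambda^\dagger\approx\sqrt{\hat\pi}$. Once $\kappa\ge\sqrt{n/n_1}$, the minimax rate in that case is $L^2/(\mu\sqrt{nn_1})$.

## 5 Consequences for Fairness Evaluation

Asiaee and Aryan (2026) observe that a poorly weighted baseline can make a fairness constraint look beneficial. Theorem 4.7 limits this effect. Let $\Theta_{\rm fair}\subseteq\Theta$ be any nonempty set of parameters meeting a fairness requirement, and let $\Delta_{\rm fair}=\inf_{\Theta_{\rm fair}}\mathcal E$.

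**Corollary 5.1 (Residual confounding).** Every learner $\hat\theta_{\rm fair}$ with values in $\Theta_{\rm fair}$ satisfies

$$
\mathbb E\big[F_\pi(\hat\theta_{\rm fair})-F_\pi(\hat\theta_{\lambda^\star})\big]\ge\Delta_{\rm fair}-8\Phi .
$$

*Proof.* The difference equals $\mathcal E(\hat\theta_{\rm fair})-\mathcal E(\hat\theta_{\lambda^\star})$. Apply Theorem 4.7. ∎

## 6 Implementation Without Knowing $G$ or $\beta$

Computing $\lambda^\star$ takes two convex programs in $K$ variables, but requires $G$ and $\beta$. The following procedure needs only $\pi$, $L$ and $\mu$. Define

$$
J=\Big\lceil\log_2\sqrt{nV(\pi)}\Big\rceil,\qquad A=10\sqrt{J+1},\qquad s_k=\frac{2^kL}{\sqrt n},\qquad c_k=As_k\qquad(0\le k\le J).
$$

Let $\lambda^k$ minimize $\tau(\lambda)$ subject to $L\sqrt{V(\lambda)}\le s_k$. In particular, $\lambda^J=\pi$.

**Algorithm 1 (Adaptive population correction).**

1. **Split.** Divide each group into two parts as evenly as possible. Let $\tilde F_k$ be the $\lambda^k$-weighted regularized empirical risk on the second part.
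2. **Fit.** For $0\le j\le k\le J$, let $\theta_{jk}$ be weighted ERM on the first part with weights $\lambda^{jk}=(1-2^{j-k})\lambda^j+2^{j-k}\lambda^k$. Call this set of candidates $\mathcal C$.
3. **Locate.** Let $p=\theta_{jj}$ for the least $j$ such that $\mu\|\theta_{jj}-\theta_{kk}\|\le2c_k$ for all $k\ge j$.
4. **Shortlist.** For each $k$, let $a_k$ minimize $\tilde F_k(\theta)+3c_k\|\theta-p\|$ over $\theta\in\mathcal C$ with $\mu\|\theta-p\|\le5c_k$.
5. **Compare.** Set $q_0=a_0$. For $k=1,\dots,J$, set $q_k=a_k$ if $\tilde F_k(a_k)+2c_k\|a_k-q_{k-1}\|<\tilde F_k(q_{k-1})$, and $q_k=q_{k-1}$ otherwise. Return $q_J$.

**Theorem 6.1 (Cost of adaptation).**

(a) Suppose every $n_g\ge2$. There is an absolute constant $C$ such that, for every problem and all $G,\beta$ for which Assumptions 3.1, 4.1 and 4.2 hold,

$$
\mathbb E\,\mathcal E(q_J)\le C\log\big(e\,nV(\pi)\big)\,\Phi .
$$

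(b) Take two groups with $\pi=1/2$, $N=n/n_1\ge2$ and $n_1\ge\log N$. Fix any $\beta\ge0$. There is a triple $(\Theta,\ell,r)$ on which every learner has, for some $(P_0,P_1)$,

$$
\mathbb E\,\mathcal E(\hat\theta)\ge2^{-12}\,(\log N)\,\mathfrak M,
$$

where $\mathfrak M$ is evaluated at the gradient divergence of that pair.

In part (b), $N/4\le nV(\pi)\le N/2$, so the two logarithms have the same order. The proofs are in Appendices A.6 and A.7.

## 7 Worked Examples: Simpler Rules Are Suboptimal

We report no experiments. The following separations are proved using the lower bound in (6), so they concern actual worst-case risks. Risks are in units of $L^2/\mu$, $N\ge2$ is an integer, and $\gtrsim$ hides absolute constants. When $G=0$, Theorem 4.7 and (7) give $\mathfrak M\le8\sqrt{V(\pi)/n}$.

### 7.1 Example 1: The Earlier Shrinkage Rule

**Setup.** Take two groups with $\pi=1/2$, $n=N^4$, $n_1=N^2$, $\kappa=N^2$ and $G=0$.

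**Result.** We have $\mathfrak M\le8N^{-3}$. Minimizing (1) selects pooling, for which $\psi=L/N^2$ and $\kappa'=N^2$. Taking $S=\{1\}$ gives $\Gamma_{\kappa'}\ge N^2/4$, so $\mathfrak W(\hat\pi)\gtrsim N^{-2}$. Importance weighting has $\psi\ge L/(2N)$, so $\mathfrak W(\pi)\gtrsim N^{-2}$ too. Both lose a factor of order $N=\sqrt\kappa$.

### 7.2 Example 2: Any Interpolation Between the Mixtures

**Setup.** Take group sizes $(N^4,N^4,1)$, $\pi=(0,1-1/N,1/N)$, $\kappa=1$ and $G=L/N$.

**Result.** The weights $(0,1,0)$ have $\psi=2L/N^2$, so $\mathfrak M\le16N^{-4}$. If $\lambda=(1-s)\hat\pi+s\pi$ with $s\in[0,1]$, then $\tau\ge\lambda_1\ge(1-s)/3$ and $\sqrt V\ge\lambda_3\ge s/N$. Hence $\psi\ge L/(3N)$ and $\mathfrak W(\lambda)\gtrsim N^{-2}$. Every fixed shrinkage intensity loses a factor of order at least $N^2$.

### 7.3 Example 3: Any Single Clipping

**Setup.** Take group sizes $(N^6,N^4,N^2)$, $\pi=(0,1/2,1/2)$, $\kappa=N^3$ and $G=0$.

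**Result.** We have $\mathfrak M\le8N^{-4}$. Taking $S=\{3\}$ in (6) gives

$$
\mathfrak W(\lambda)\gtrsim\min\{\kappa V,\ \sqrt V,\ V/\lambda_3\}.
$$

Since $V\ge1/n\ge1/(3N^6)$, the first two terms are $\gtrsim N^{-3}$. For the third, let $\lambda$ be clipped.

- If $\lambda_2\ge1/2$, then $V\ge2\lambda_2\lambda_3/N^3\ge\lambda_3/N^3$.
- Otherwise groups 2 and 3 are both at the upper threshold, so $\lambda_2=N^2\lambda_3$. Then $V\ge\max\{\lambda_3^2,1/n\}\ge\lambda_3/\sqrt n$.

Thus every clipped weighting has $\mathfrak W\gtrsim N^{-3}$. The mixture in Theorem 4.7 cannot be replaced by a single clipping.

## 8 Discussion and Limitations

**When does the correction matter most?** For bounded $\kappa$, (7) shows that $\omega_2\le(1+\kappa)\omega_1$, because $\psi_H\le\psi_G+\kappa\omega_1$. One clipping then suffices. The second clipping matters for weakly regularized problems in which the groups nearly agree at the optimum but may differ in curvature.

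**Limitations.** The results concern expected regularized excess risk, not classification accuracy. They assume known group labels and target proportions. The guarantees are worst-case, so a particular loss or distribution may favor other weights. The absolute constants are not optimized, and Algorithm 1 is likely to be conservative in practice. Its logarithmic factor is shown to be necessary for the designs in Theorem 6.1(b), not for every design.

## 9 Conclusion

For regularized convex learning under subpopulation shift, group reweighting is minimax optimal up to an absolute constant. The weights must control both the error in locating the optimum and the cost of that error under the target. A mixture of two clipped weightings does both, and the resulting rate is the product in Theorem 4.7.

## Impact Statement

Better baselines can make comparisons between fairness methods more reliable. Our guarantees concern average target risk and do not ensure equitable performance for each group.

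## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 4.3 (Mixture Error)

Write $\hat\theta=\hat\theta_\lambda$ and $V=V(\lambda)$. Let $g(i)$ be the group of example $i$.

**Distance.** Put $\zeta_\lambda=\sum_iw_i(\nabla\ell(\theta^*;z_i)-v_{g(i)})$. It has mean zero, and $\mathbb E\|\zeta_\lambda\|^2\le L^2V$. The vector $v_\lambda-v_\pi+\zeta_\lambda$ is a subgradient of $\hat F_\lambda$ at $\theta^*$. Strong convexity gives

$$
\mu\|\hat\theta-\theta^*\|\le\|v_\lambda-v_\pi+\zeta_\lambda\|. \tag{8}
$$

Hence $\mu^2\mathbb E\|\hat\theta-\theta^*\|^2\le G^2\tau(\lambda)^2+L^2V\le\psi^2$.

**Mean.** Define

$$
h_i(\theta)=R_{g(i)}(\theta)-R_{g(i)}(\theta^*)-\ell(\theta;z_i)+\ell(\theta^*;z_i).
$$

This function is $2L$-Lipschitz, vanishes at $\theta^*$, and has mean zero at every fixed $\theta$. By (3) and strong convexity of $\hat F_\lambda$,

$$
Q_\lambda(\hat\theta)\le\sum_iw_ih_i(\hat\theta)+G\tau(\lambda)\|\hat\theta-\theta^*\|-\frac\mu2\|\hat\theta-\theta^*\|^2
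\le\sum_iw_ih_i(\hat\theta)+\frac{G^2\tau(\lambda)^2}{2\mu}.
$$

Let $\theta^{-i}$ minimize $\hat F_\lambda$ with term $i$ deleted and the other weights unchanged. Adding the two strong convexity inequalities gives

$$
\mu\|\theta^{-i}-\hat\theta\|^2\le w_i\big(\ell(\theta^{-i};z_i)-\ell(\hat\theta;z_i)\big).
$$

So $\|\theta^{-i}-\hat\theta\|\le Lw_i/\mu$, and consequently

$$
0\le Q_\lambda(\hat\theta)\le T+B(\lambda),\qquad T=\sum_iw_ih_i(\theta^{-i}).
$$

Since $\theta^{-i}$ is independent of $z_i$, we have $\mathbb ET=0$.

**Second moment.** For $i\ne j$, let $\theta^{-ij}$ be the minimizer with both terms deleted. The variable $h_i(\theta^{-ij})$ does not depend on $z_j$. Both $h_j(\theta^{-j})$ and $h_j(\theta^{-ij})$ have mean zero given all examples other than $z_j$. The same holds with $i$ and $j$ exchanged. Therefore

$$
\mathbb E[h_i(\theta^{-i})h_j(\theta^{-j})]
=\mathbb E\big[(h_i(\theta^{-i})-h_i(\theta^{-ij}))(h_j(\theta^{-j})-h_j(\theta^{-ij}))\big]\le\frac{4L^4w_iw_j}{\mu^2}.
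$$

For the diagonal terms, $Lw_i\le\psi$ gives $\mathbb Eh_i(\theta^{-i})^2\le4L^2(2\psi/\mu)^2$. Summing,

$$
\mathbb ET^2\le\frac{16L^2V\psi^2+4L^4V^2}{\mu^2}\le\frac{20\psi^4}{\mu^2}.
$$

The claim follows from $\sqrt{20}+2\le7$. ∎

### A.2 Proof of Theorem 4.5 (Risk of Every Weighting)

**Upper bound in (6).** Put $x=2\psi^2/\mu$ and $d_g=\mathbb ED_g(\hat\theta_\lambda)$. Lemma 4.3 gives $\mathbb ED_r(\hat\theta_\lambda)\le x$ and $\sum_g\lambda_gd_g\le x$. By (2), $d_g\le\kappa x$. Since $D_g\le2L\|\theta-\theta^*\|$, we also have $d_g\le2L\psi/\mu=(L/\psi)x$. Lemma 4.4 with $k=\kappa'$ yields

$$
\mathbb E\,\mathcal E(\hat\theta_\lambda)\le x+\sum_g\pi_gd_g\le2x\,\Gamma_{\kappa'}(\lambda).
$$

**A family of hard problems.** For $\delta>0$, take $\Theta=[-2\delta,2\delta]$, $r=\mu\theta^2/2$, $z=(x,e)$ and

$$
\ell(\theta;z)=-x\theta+e\,\phi_\delta(\theta),\qquad |x|\le L/2,\qquad 0\le e\le\min\{L/2,\beta\delta\}. \tag{9}
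$$

Here $\phi_\delta$ is the Huber function: $\phi_\delta(0)=0$, and $\phi_\delta'(\theta)$ is the projection of $\theta/\delta$ onto $[-1,1]$. Assumption 4.1 holds.

We will always have $\delta\le L/(4\mu)$. So when $L^2\le\mu$, the loss $\ell+1/2$ also lies in $[0,1]$, as Asiaee and Aryan (2026) require.

**Lower bound in (6).** Let $S$ attain $\Gamma_{\kappa'}(\lambda)$, and set $k=\kappa'/(1+\kappa'\lambda(S))$. Then

$$
k\le\kappa',\qquad k\lambda(S)\le1,\qquad 1+k\pi(S)\ge\Gamma_{\kappa'}(\lambda).
$$

Let $\delta=\psi/(16\mu)$ and $U=\{g:\lambda_g>\pi_g\}$. In group $g$, take

$$
e=k\mu\delta\,\mathbf 1_S(g),\qquad x=\frac G8\big(\mathbf 1_U(g)-\pi(U)\big)+\frac L4\sigma,
$$

where $\sigma$ is a uniform random sign. The constraints in (9) hold because $G\le2L$ and $k\le\min\{\kappa,L/\psi\}$. The target mean of $x$ is zero, so $\theta^*=0$. The gradient divergence is at most $G/8$.

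The symmetric variable $Z=\sum_iw_i\sigma_i$ has $\mathbb EZ^2=V$ and $\mathbb EZ^4\le3V^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\sqrt V/2)\ge3/32$. On that event,

$$
\sum_iw_ix_i=\frac{G\tau(\lambda)}8+\frac{LZ}4\ge\frac\psi8,\qquad
\hat F_\lambda'(\delta)\le-\frac\psi8+\mu\delta(1+k\lambda(S))\le0 .
$$

Thus $\hat\theta_\lambda\ge\delta$, and

$$
\mathcal E(\hat\theta_\lambda)\ge\mathcal E(\delta)=(1+k\pi(S))\frac{\mu\delta^2}2\ge\Gamma_{\kappa'}(\lambda)\frac{\psi^2}{512\mu}.
$$

Finally, $3/(32\cdot512)\ge2^{-13}$. ∎

### A.3 Proof of Lemma 4.6 (Clipping and Duality)

Let $\lambda$ minimize $\psi_t$, and let $\underline w,\overline w$ be the smallest and largest values of $\lambda_g/n_g$. Suppose $\lambda_g<\pi_g$ and $\lambda_g/n_g<\overline w$. Moving a little mass to $g$ from a group attaining $\overline w$ lowers $V$ and does not raise $\tau$, which contradicts optimality. So $\lambda_g<\pi_g$ forces $\lambda_g/n_g=\overline w$. Symmetrically, $\lambda_g>\pi_g$ forces $\lambda_g/n_g=\underline w$. Hence $\lambda$ is clipped.

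For duality, write

$$
\psi_t(\lambda)=\max\Big\{\langle\lambda,x\rangle+\langle\pi-\lambda,y\rangle:\ \sum_gn_gx_g^2\le L^2,\ y\in[0,t]^K\Big\}.
$$

By the minimax theorem, some feasible $(x,y)$ satisfies $\omega(t)=\langle\pi,y\rangle+m$, where $m=\min_g(x_g-y_g)$. Put $u_g=\max\{y_g+m,0\}$. Then $u_g\le|x_g|$, the range of $u$ is at most $t$, and $\langle\pi,u\rangle\ge\omega(t)$. Scale $u$ down if necessary to obtain equality. ∎

### A.4 Proof of Theorem 4.7 (Lower Bound)

Let $u$ and $u'$ be given by Lemma 4.6 at $t=G$ and $t=\kappa\omega_1$, respectively. Set

$$
\delta=\frac{\omega_1}{6\mu},\qquad e_g=\frac{u'_g-\min_hu'_h}{6},\qquad m_g=\frac{u_g}6+e_g,\qquad \bar e=\sum_g\pi_ge_g .
$$

Since $n_g\ge1$, all entries of $u$ and $u'$ are at most $L$. Thus $0\le e_g\le\min\{L/6,\beta\delta\}$ and $0\le m_g\le L/3$.

Define two instances $P^\pm$ of (9). In group $g$, let $e=e_g$, and let $x\in\{-L/2,L/2\}$ have mean $\pm m_g$.

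**Both instances are admissible.** Under $P^\pm$, we have $R_g'(\pm\delta)=\mp u_g/6$. Hence $F_\pi'(\pm\delta)=\mp\omega_1/6\pm\mu\delta=0$. So $\theta^*=\pm\delta$, and the gradient divergence is at most $G/6$.

**No parameter is good for both.** The function $\mathcal E_++\mathcal E_-$ is convex and even, so it is minimized at zero. On $[-\delta,\delta]$, each objective is quadratic with second derivative $\mu+\bar e/\delta$. Therefore

$$
\mathcal E_+(\theta)+\mathcal E_-(\theta)\ge\delta(\mu\delta+\bar e)\qquad\text{for all }\theta .
$$

We have $\min_hu'_h\le L/\sqrt n=\omega(0)$. By concavity of $\omega$,

$$
6(\mu\delta+\bar e)\ge\omega(G)+\omega(\kappa\omega_1)-\omega(0)\ge\omega(G+\kappa\omega_1)=\omega_2 .
$$

Thus $\mathcal E_++\mathcal E_-\ge\Phi/36$ everywhere.

**The instances are hard to distinguish.** Put $\epsilon_g=2m_g/L\le(u_g+u'_g)/(3L)$. The triangle inequality gives $\sum_gn_g\epsilon_g^2\le4/9$. The squared Hellinger affinity of the two laws of the training set is

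$$
\prod_g(1-\epsilon_g^2)^{n_g}\ge1-\sum_gn_g\epsilon_g^2\ge\frac59 .
$$

Their total variation distance is therefore at most $\sqrt{1-5/9}=2/3$. Integrating against the smaller of the two likelihoods, every learner satisfies

$$
\max_\pm\mathbb E_\pm\mathcal E_\pm(\hat\theta)\ge\frac12\cdot\frac13\cdot\frac{\Phi}{36}=\frac{\Phi}{216}.\qquad∎
$$

### A.5 Proof of Corollary 4.8 (Square-Root Rule)

For two groups, $V(\lambda)=1/n+(\lambda-\hat\pi)^2/\bar n$.

**Lower bound.** Use $\sqrt{x^2+y^2}\ge(x+y)/\sqrt2$ and $|\lambda-\pi|+|\lambda-\hat\pi|\ge\eta$. These give

$$
\omega(t)\ge\bar\omega(t)/\sqrt2,\qquad \bar\omega(t):=\min\{L/\sqrt n+\eta t,\ b\}.
$$

It follows that $\omega_1\ge\bar\omega(G)/\sqrt2$ and $\omega_2\ge\bar\omega(G+\kappa\bar\omega(G))/2$. The product of these two values of $\bar\omega$ is $a\min\{(1+\kappa\eta)a,b\}$ if $a\le b$, and $b^2$ otherwise. So $\Phi\ge\Phi_2/(2\sqrt2)$. Apply Theorem 4.7 and $432\sqrt2<611$.

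**Upper bound.** Let $c=\eta L/\sqrt{\bar n}$, so that $s=\min\{1,a/c\}$.

If $a\ge c$, then $\lambda^\dagger=\pi$ and $b\le2a$. By (5), the risk is at most $2b^2/\mu\le8\Phi_2$.

If $a<c$, then $L^2V(\lambda^\dagger)=L^2/n+a^2$, so

$$
\mu B(\lambda^\dagger)\le\eta^2G^2/2+2L^2/n+2a^2\le4a^2 .
$$

Both coordinates of $\lambda^\dagger$ are at least $s$ times those of $\pi$. By (4), $\Gamma_\kappa(\lambda^\dagger)\le\min\{1+\kappa\eta,b/a\}$. Since $a<b$, (5) gives risk at most $4\Phi_2$. ∎

### A.6 Proof of Theorem 6.1(a) (Adaptive Upper Bound)

Write $F_k,Q_k,\tau_k$ for the quantities associated with $\lambda^k$. Let $\zeta_k$ be the noise vector of Appendix A.1 for these weights on the first part of the data. Each part contains at least $n_g/3$ examples from group $g$, so splitting multiplies $V$ by at most 3. The letter $C$ denotes absolute constants.

**Step 0: the grid.** Let $k(t)$ be the least $k$ with $s_k\ge\omega(t)$. It exists by (7). The vector $\lambda^{[t]}$ is feasible at every level $k\ge k(t)$. Hence

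$$
s_{k(t)}\le2\omega(t),\qquad t\,\tau_k\le s_k\ \text{ for all }k\ge k(t). \tag{10}
$$

Fix $j=k(G)$ and $\delta=c_j/\mu\le2A\omega_1/\mu$.

**Step 1: a good event.** Let $\Xi$ be the least nonnegative number such that, for every $k$, the function $\tilde F_k-F_k$ is $\Xi s_k$-Lipschitz on $\mathcal C$. Condition on the first part of the data. Hoeffding's inequality and a union bound over levels and pairs give

$$
\mathbb P(\Xi>x)\le2(J+1)^5e^{-x^2/6}.
$$

Integrating this tail gives $\mathbb E\,\Xi^2\le A^2$. Also $\mathbb E\|\zeta_k\|\le\sqrt3s_k$, and the bounded differences inequality gives $\mathbb P(\|\zeta_k\|>(\sqrt3+x)s_k)\le e^{-x^2/6}$.

Let $\Omega$ be the event that $\Xi\le A$ and $\|\zeta_k\|\le(A-1)s_k$ for all $k$. Since $A-3\ge7\sqrt{J+1}$,

$$
\mathbb P(\Omega^c)\le3(J+1)^5e^{-8(J+1)}\le16^{-J}.
$$

**Step 2: good candidates exist.** For $k\ge j$, convexity and (10) give $\psi_G(\lambda^{jk})\le4s_j$. Also $Q_k\le2^{k-j}Q_{\lambda^{jk}}$. Lemma 4.3 yields

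$$
\big(\mathbb E\,Q_k(\theta_{jk})^2\big)^{1/2}\le Cs_js_k/\mu=Cc_k\delta/A^2 .
$$

Define

$$
M=28+\max_{k\ge j}\frac{Q_k(\theta_{jk})}{c_k\delta}.
$$

Bounding the squared maximum by the sum of squares gives $\mathbb EM^2\le C$.

**Step 3: the shortlist is close to $\theta^*$.** Work on $\Omega$. For $k\ge j$, (3) and (10) give $\|v_{\lambda^k}-v_\pi+\zeta_k\|\le c_k$. The vector in (8) is affine in $\lambda$, so

$$
\mu\|\theta_{kk}-\theta^*\|\le c_k,\qquad \|\theta_{jk}-\theta^*\|\le2\delta .
$$

Index $j$ therefore passes the test in the Locate step. The selected index is at most $j$, and its own test gives $\|p-\theta_{jj}\|\le2\delta$. Hence $\|p-\theta^*\|\le3\delta$ and $\|\theta_{jk}-p\|\le5\delta$.

For $k\ge j$, the candidate $\theta_{jk}$ is thus eligible at level $k$ of the Shortlist step. By (3), $\tilde F_k-Q_k$ is $2c_k$-Lipschitz on $\mathcal C$. Comparing $a_k$ with $\theta_{jk}$ gives

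$$
Q_k(a_k)+3c_k\|a_k-p\|\le Q_k(\theta_{jk})+15c_k\delta+2c_k\big(\|a_k-p\|+5\delta\big).
$$

So $Q_k(a_k)+c_k\|a_k-p\|\le(M-3)c_k\delta$. For $k<j$, eligibility alone gives $\|a_k-p\|\le5\delta$. With $\rho=M\delta$, we conclude that

$$
\|a_k-\theta^*\|\le\rho\ \text{ for all }k,\qquad Q_k(a_k)\le c_k\rho\ \text{ for }k\ge j. \tag{11}
$$

**Step 4: the comparisons.** Remain on $\Omega$. Put $t=G+4M\kappa\omega_1$ and $l=k(t)\ge j$. Within distance $\rho$ of $\theta^*$, any two group gradients differ by at most $G+2\beta\rho\le At$. By (10), for $k\ge l$ the function $F_k-F_\pi$ is $c_k$-Lipschitz on this region. So $\tilde F_k-F_\pi$ is $2c_k$-Lipschitz on the shortlist.

It follows that every switch at a level above $l$ lowers $F_\pi$. At level $l$, whether or not a switch occurs,

$$
\tilde F_l(q_l)\le\tilde F_l(a_l)+2c_l\|a_l-q_l\| .
$$

Using (3) and (11),

$$
\mathcal E(q_J)\le\mathcal E(q_l)\le\mathcal E(a_l)+8c_l\rho\le Q_l(a_l)+10c_l\rho\le11c_l\rho .
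$$

By (7) and (10), $s_l\le2\omega(4MH)\le8M\omega_2$. Hence $\mathcal E(q_J)\le176A^2M^2\Phi$ on $\Omega$, and $\mathbb E[\mathcal E(q_J)\mathbf 1_\Omega]\le CA^2\Phi$.

**Step 5: the bad event.** For every sample, $\|\theta_{JJ}-p\|\le2c_J/\mu$, and the whole shortlist lies within $5c_J/\mu$ of $p$. The Shortlist and Compare steps at level $J$ give

$$
\tilde F_J(q_J)\le\tilde F_J(a_J)+20c_J^2/\mu\le\tilde F_J(\theta_{JJ})+26c_J^2/\mu .
$$

Since $F_J=F_\pi$,

$$
\mathcal E(q_J)\le\mathcal E(\theta_{JJ})+\big(26c_J^2+7\,\Xi\,s_Jc_J\big)/\mu .
$$

By Lemma 4.3 and Step 1, the right side has $L^2$ norm at most $Cc_J^2/\mu$. Cauchy–Schwarz now gives

$$
\mathbb E[\mathcal E(q_J)\mathbf 1_{\Omega^c}]\le C4^{-J}c_J^2/\mu=CA^2\omega(0)^2/\mu\le CA^2\Phi .
$$

Finally, $A^2\le C\log(e\,nV(\pi))$. ∎

### A.7 Proof of Theorem 6.1(b) (The Logarithm Is Necessary)

Take $\Theta=\mathbb R$, $r=\mu\theta^2/2$ and $\ell=-x\theta$ with $x\in\{-L,L\}$. Assumption 4.1 holds for every $\beta$. Let $\epsilon^2=(\log N)/(4n_1)$, and note that $V(\pi)\le1/n_1$. Consider two instances.

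- Under $P$, both groups have mean zero. Then $\theta^*=0$ and $G=0$. Theorem 4.7 and (7) give $\mathfrak M\le8L^2/(\mu n_1\sqrt N)$.
- Under $P'$, group 1 has mean $L\epsilon$ instead. Then $\theta^*=\delta:=L\epsilon/(2\mu)$. By (5), $\mathfrak M\le\mathfrak W(\pi)\le2L^2/(\mu n_1)$.

Let $E=\{\hat\theta\ge\delta/2\}$. On $E$ under $P$, and on $E^c$ under $P'$, the excess risk is at least

$$
\frac{\mu\delta^2}8=\frac{L^2\log N}{128\mu n_1}.
$$

If $P'(E)\le1/2$, the ratio of risk to $\mathfrak M$ under $P'$ is at least $(\log N)/512$.

Otherwise, the likelihood ratio $dP'/dP$ of the training set has second moment $(1+\epsilon^2)^{n_1}\le N^{1/4}$ under $P$. Cauchy–Schwarz gives $P(E)\ge N^{-1/4}/4$. The ratio of risk to $\mathfrak M$ under $P$ is then at least $2^{-12}N^{1/4}\log N$. ∎
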